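\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\X{\mathcal{E}}
\def\Top{\operatorname{top}}
\def\up{{\uparrow}}
\def\dn{{\downarrow}}

\title{When Partial AUC meets Convex Lifting:\\ Tight Lower Bounds on the Number of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many auxiliary variables it takes to write the surrogate of partial AUC (pAUC) as a convex minimization problem with unbiased stochastic gradients. The formulation of Zhu et al.\ (2022) keeps one threshold for each of the $n_+$ positive examples. We consider all formulations that are sums of convex terms, each reading one negative score, at most $B$ positive scores and $m$ shared variables. For one-way pAUC on imbalanced data, we prove that an exact formulation exists if and only if $mB\geq n_+$. Thus their formulation is optimal for pairwise terms, and mini-batches shrink it by exactly a factor of $B$. The approximation error has an all-or-nothing behavior: for the squared hinge loss, two variables give error $O(1/B)$, while $n_+/(32B)$ variables still leave error $\Omega(1/B)$. Below this error, solving a formulation of any size requires reading a constant fraction of the positive examples. For two-way pAUC, which Zhu et al.\ treat as a min-max problem, we give an exact convex formulation with $n_++1$ variables and show that this order is optimal.
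\end{abstract}

\section{Introduction}
The area under the ROC curve (AUC) measures how often a model ranks a positive example above a negative one. When false alarms are expensive, only a part of the curve matters. One-way pAUC (OPAUC) restricts the false positive rate to $[0,\beta]$, and two-way pAUC (TPAUC) restricts the true positive rate as well. These measures are hard to optimize from mini-batches, because whether an example counts depends on its rank in the whole data set.

\citet{zhu} overcame this obstacle with distributionally robust optimization (DRO). Let $a_1,\ldots,a_{n_+}$ and $b_1,\ldots,b_{n_-}$ be the scores of the positive and negative examples, and let $\ell$ be a surrogate loss. Their Theorem~1 uses the conditional-value-at-risk (CVaR) to write the OPAUC surrogate as
\begin{align}\label{eq:zhu}
\min_{s\in\R^{n_+}}\ \frac{1}{n_+n_-}\sum_{i,j}\Big(s_i+\frac1\beta\big(\ell(a_i-b_j)-s_i\big)_+\Big).
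\end{align}
Each term reads a single pair, so stochastic subgradients are unbiased. Each term is jointly convex in the scores and $s$, so training is convex for linear models and weakly convex for smooth networks. Their algorithm SOPA rests on these two properties. The price is a table of $n_+$ thresholds, whose dimension they identify as a difficulty. For TPAUC they add $n_+$ dual variables.

Nevertheless, the table looks redundant. An optimal choice is $s_i=\ell(a_i-t)$, where $t$ is one number, a quantile of the negative scores. Moreover, for the squared hinge loss used in their experiments and scores in $[0,1]$, the matrix of pairwise losses has rank at most three. One might expect a better formulation to keep both properties with only a few variables.

In this paper, we show that no such formulation exists, and we find how much can be saved. Our contributions are as follows.
\begin{itemize}
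\item For OPAUC on imbalanced data, if each term may read $B$ positive scores, then the smallest exact convex formulation has exactly $\lceil n_+/B\rceil$ variables (Theorem~\ref{thm:exact}). In particular, not one variable can be removed from~\eqref{eq:zhu}. For the soft estimator based on the Kullback--Leibler (KL) divergence, the answer is $n_+$ for every $B$ (Theorem~\ref{thm:kl}).
\item For the squared hinge loss, the smallest possible error is $\Theta(1/B)$ for every number of variables between $2$ and $n_+/(32B)$ (Theorem~\ref{thm:approx}). For pairwise terms, a constant error is unavoidable with $o(\min(n_+,n_-))$ variables even if every pair has its own function (Theorem~\ref{thm:indexed}).
\item To solve a convex formulation of any dimension with total error $o(1/B)$, an algorithm must read more than $n_+/4$ positive examples (Theorem~\ref{thm:query}).
\item For TPAUC, we give an exact convex formulation with $n_++1$ variables and no maximization, and a lower bound of the same order (Theorem~\ref{thm:tp}).
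\end{itemize}
To our knowledge, these are the first lower bounds on the size of convex minimization formulations of pAUC. They limit the approach behind~\eqref{eq:zhu}, and are not oracle lower bounds for pAUC maximization by arbitrary methods. Section~\ref{sec:scope} shows that they can fail if one gives up convexity or allows a maximization variable.

\section{Related Work}
In this section, we review earlier formulations of pAUC and the techniques that we build on.

\citet{na} optimized convex OPAUC surrogates for linear models with a structural SVM, which scores all examples in each iteration. \citet{kar} evaluated the surrogate within a mini-batch, which needs no auxiliary variable but is biased. The formulation~\eqref{eq:zhu} is the closest to our work. The later TPAUC methods of \citet{hu} and \citet{zhou} keep its table of thresholds, and their complexities are proportional to $n_+$. For the square loss, \citet{ying} and \citet{shao} gave formulations of AUC and pAUC with a constant number of scalars, but these are min-max problems. \citet{wang} proved a lower bound proportional to the number of blocks for convex coupled compositional optimization. That bound concerns a general problem class, and does not exclude a smaller reformulation of pAUC.

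Lower bounds on reformulations have been studied for polytopes and convex sets~\citep{yan,gpt}, and for losses under the names of convex calibration dimension~\citep{ra} and elicitation complexity~\citep{fk}. Our use of supporting affine functions is in the spirit of these works. However, the dimension of a loss does not explain our bound: for fixed positive scores, the surrogate is a single CVaR and needs one variable. The obstruction here comes from combining joint convexity with terms that read few examples.

Our proofs also use several classical tools: the width of a cube in the $\ell_1$ norm~\citep{pietsch}, the Borsuk--Ulam method for nonlinear widths~\citep{dhm}, its version for products of spheres~\citep{ramos}, and the cut-and-paste argument of communication complexity.

\section{Preliminaries}
In this section, we define the objectives and the class of formulations. We work with the score vectors $a\in[0,1]^{n_+}$ and $b\in[0,1]^{n_-}$, which may be the outputs of a network with a final sigmoid. Let $[n]=\{1,\ldots,n\}$ and $(u)_+=\max(u,0)$, and let $a_T$ be the restriction of $a$ to $T\subset[n_+]$. We write $\Top_k(v)$ for the mean of the $k$ largest entries of $v$. It satisfies~\citep{ru,ot}
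\begin{align}\label{eq:top}
\Top_k(v)=\min_{\pi\in\R}\ \pi+\frac1k\sum_j(v_j-\pi)_+ .
\end{align}
The following assumption is in force throughout.
\begin{ass}\label{ass}
The number $k_-=\beta n_-$ is an integer with $2\leq k_-\leq n_--2$. On $[-1,1]$, the loss $\ell$ is non-increasing, $L$-smooth and $\mu$-strongly convex, with $\mu>0$.
\end{ass}
The logistic loss qualifies. So does the squared hinge loss $\ell(u)=(1-u)_+^2$, with $\mu=L=2$. We set $\kappa=(1-\beta)\mu$.

{\bf The OPAUC surrogate.} Let $G(a,t)=\frac1{n_+}\sum_i\ell(a_i-t)$. Every $\ell(a_i-t)$ is non-decreasing in $t$, so the same $k_-$ negatives are the hardest for all positives. Hence the value of~\eqref{eq:zhu} is
\begin{align}\label{eq:F}
F(a,b)=\frac1{n_+}\sum_i\Top_{k_-}\big(\ell(a_i-b_j)\big)_j=\Top_{k_-}\big(G(a,b_j)\big)_j .
\end{align}

{\bf Convex formulations.} We retain the two properties of~\eqref{eq:zhu} and leave the terms otherwise arbitrary.
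\begin{defn}\label{def}
A convex formulation of size $m$ and width $B\geq1$ consists of a nonempty convex set $\Omega\subset\R^m$ and, for each $T\subset[n_+]$ with $|T|\leq B$, a convex function $\psi_T:[0,1]^T\times[0,1]\times\Omega\to\R$. Its objective is
\[
\Psi(a,b,s)=\frac1{n_-}\sum_{j=1}^{n_-}\sum_{|T|\leq B}\psi_T(a_T,b_j,s).
\]
Its error for $F$ is $\sup_{a,b}|\inf_{s\in\Omega}\Psi(a,b,s)-F(a,b)|$. It is exact if the error is zero.
\end{defn}
Sampling $T$ and $j$ gives an unbiased estimate of $\Psi$ from $B$ positives and one negative. A term may be zero, may read all of $s$, and may depend on $\ell,\beta,n_+,n_-$. We assume no bound on $\Omega$ or on the Lipschitz constants. The formulation~\eqref{eq:zhu} has size $n_+$ and width $1$.

\section{Convex Lifting for OPAUC Maximization}
We first treat exact formulations, then approximate ones, and finally the role of each restriction in Definition~\ref{def}. All proofs are in the appendix.

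\subsection{Exact Formulations}
The observation behind~\eqref{eq:F} allows positives to share a threshold. Partition $[n_+]$ into $m=\lceil n_+/B\rceil$ groups $T_1,\ldots,T_m$ of at most $B$ elements, and let
\begin{align}\label{eq:group}
\psi_{T_r}(a_{T_r},t,s)=s_r+\frac1\beta\Big(\frac1{n_+}\sum_{i\in T_r}\ell(a_i-t)-s_r\Big)_+ .
\end{align}
Our first result says that neither overlapping groups nor other convex terms can do better.
\begin{thm}\label{thm:exact}
Suppose $n_+<\min(k_-,n_--k_-)$. Then $F$ has an exact convex formulation of size $m$ and width $B$ if and only if $mB\geq n_+$.
\end{thm}
{\bf Remark:} The condition says that the data are imbalanced. It holds for all six data sets of \citet{zhu} at both of their target levels, $\beta=0.3$ and $\beta=0.5$.

To explain the lower bound, fix a formulation of error at most $\delta$ and define its excess by
\[
\X(a,b,s)=\Psi(a,b,s)-F(a,b)+\delta,\qquad\text{so that}\quad \X\geq0,\quad \inf_s\X\leq2\delta .
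\]
Fix levels $t<t'$, and let $\X_j(a,s)$ be the excess when $j$ negatives have score $t'$ and the others have score $t$. By~\eqref{eq:F}, it is affine in $j$ on $[0,k_-]$ and on $[k_-,n_-]$. Hence an $s$ that is optimal inside one of these intervals is optimal at both of its ends. Convex duality gives each term one affine minorant from each end, and both must be nearly tight. Their difference is therefore a sparse linear equation between $a$ and $s$. The next lemma shows that these equations involve every positive example. Let $a^\circ=(\frac12,\ldots,\frac12)$.

\begin{lemma}\label{lem:key}
For $0\leq t<t'\leq1$ there are affine functions $\Lambda_T(a,s)$ and $\Lambda'_T(a,s)$, $|T|\leq B$, that depend on $a$ only through $a_T$ and satisfy
\begin{align}\label{eq:cover}
\sum_T\frac{\partial}{\partial a_i}(\Lambda_T+\Lambda_T')\geq\frac{\kappa(t'-t)}{n_+}\qquad\text{for every } i\in[n_+].
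\end{align}
Moreover, on $[0,1]^{n_+}\times\Omega$,
\begin{align}\label{eq:tight}
\sum_T|\Lambda_T|\leq\X_0+\X_{k_-}+\frac{L\|a-a^\circ\|^2}{n_+},\qquad
\sum_T|\Lambda'_T|\leq\X_{k_-}+\X_{n_-}+\frac{L\|a-a^\circ\|^2}{n_+}.
\end{align}
\end{lemma}
With $m$ variables one can satisfy at most $m$ independent equations, and these involve at most $mB$ positives. Two levels thus give $2mB\geq n_+$. Using $n_++1$ levels removes the factor $2$.

{\bf The KLDRO-based estimator.} The soft estimator of \citet{zhu} is
\[
F_\lambda(a,b)=\frac{\lambda}{n_+}\sum_i\log\Big(\frac1{n_-}\sum_j e^{\ell(a_i-b_j)/\lambda}\Big),\qquad 0<\lambda<\infty .
\]
In contrast to $F$, it allows no sharing of variables.
\begin{thm}\label{thm:kl}
Let $\ell$ be the squared hinge loss and $n_-\geq2n_+$. For every width $B$, the smallest exact convex formulation of $F_\lambda$ has size $n_+$.
\end{thm}

\subsection{Approximate Formulations and the Cost of Solving Them}
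Next, we allow an error. For the squared hinge loss we have $G(a,t)=\mathrm{Var}(a)+(1-\bar a+t)^2$, where $\bar a$ and $\mathrm{Var}(a)$ are the mean and variance of the entries of $a$. This is the decomposition used by \citet{ying}. A single convex term can both supply the variance and pull a variable $z$ toward $\bar a$. With independent uniform indices $i_1,\ldots,i_B$, let
\begin{align}\label{eq:two}
\Psi(a,b,z,\pi)=B\,\E\Big(z-\frac{a_{i_1}+\cdots+a_{i_B}}{B}\Big)^2+\pi+\frac1{k_-}\sum_j\big((1-z+b_j)^2-\pi\big)_++\frac2B .
\end{align}
\begin{thm}\label{thm:approx}
Every convex formulation of $F$ of width $B$ and size $m\leq n_+/(32B)$ has error at least $\kappa^2/(12288\,LB)$. For the squared hinge loss, the formulation~\eqref{eq:two} has width $B$, size $2$ and error at most $2/B$.
\end{thm}
{\bf Remark:} For the squared hinge loss and fixed $\beta$, the best possible error is therefore
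\[
\Theta(1/B)\quad\text{if } 2\leq m\leq \frac{n_+}{32B},\qquad\qquad 0\quad\text{if } m\geq\frac{n_+}{B}.
\]
Variables beyond the second gain only a constant factor until there are enough of them, up to a constant, to remove the error.

A large formulation could still be cheap to solve. The next theorem rules this out, even when the network is frozen and only $s$ has to be found.
\begin{thm}\label{thm:query}
Fix a convex formulation of $F$ of any size, with width $B$ and error $\delta$. Suppose that a randomized algorithm is given $\Psi$ and $b$, adaptively reads at most $n_+/4$ entries of $a$, and returns $s\in\Omega$ with $\E[\Psi(a,b,s)-\inf_{s'}\Psi(a,b,s')]\leq\eta$ for all $a,b$. Then $\delta+\eta\geq\kappa^2/(768\,LB)$.
\end{thm}
{\bf Remark:} This cost comes from lifting, since $O(1/\eta^2)$ sampled positives suffice to estimate $F(a,b)$ itself within $\eta$. The theorem does not contradict the convergence bound for SOPA, which is free of $n_+$. That bound concerns stationarity in the Euclidean norm of $s$, which is a weak requirement when $n_+$ is large. Indeed, if all $s_i>\ell(-1)$, then the gradient of the objective in~\eqref{eq:zhu} has norm $n_+^{-1/2}$ for every network.

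\subsection{Which Restrictions Matter}\label{sec:scope}
{\bf Treating the negatives alike.} Definition~\ref{def} applies the same functions to every negative. For pairwise terms, dropping this restriction gains at most a constant factor when $n_-\geq n_+$.
\begin{thm}\label{thm:indexed}
There is $c>0$, depending only on $\beta$ and $\ell$, with the following property. Let $\Psi(a,b,s)=\sum_{i,j}\psi_{ij}(a_i,b_j,s)$ with arbitrary convex functions $\psi_{ij}:[0,1]^2\times\Omega\to\R$, where $\Omega\subset\R^m$ is convex. If $m+1\leq c\min(n_+,n_-)$, then $\Psi$ has error at least $c$ for $F$.
\end{thm}
Section~\ref{sec:tp} shows that $\min(n_+,n_-)+1$ variables suffice for an exact formulation of this kind.

{\bf Convexity and pure minimization.} These two restrictions are essential. Substituting $s_i=\ell(a_i-t)$ into~\eqref{eq:zhu} gives an exact formulation with the single variable $t$, but its terms are not convex. For the squared hinge loss we also have the convex-concave formulation
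\[
F(a,b)=\min_{z,\pi}\sup_{y\in\R}\ \frac1{n_+}\sum_i\big[(a_i-z)^2+y(a_i-z)\big]+\pi+\frac1{k_-}\sum_j\big((1-z+b_j)^2-\pi\big)_+ ,
\]
in which the supremum forces $z=\bar a$. In view of Theorem~\ref{thm:exact}, one maximization variable replaces $n_+-2$ minimization variables here.

\section{Convex Lifting for TPAUC Maximization}\label{sec:tp}
In this section, we consider the exact TPAUC surrogate, which keeps only the $k_+=\alpha n_+$ positives with the lowest scores:
\[
F^{\mathrm{tp}}(a,b)=\Top_{k_-}\big(G^{\mathrm{tp}}(a,b_j)\big)_j,\qquad G^{\mathrm{tp}}(a,t)=\Top_{k_+}\big(\ell(a_i-t)\big)_i .
\]
Applying~\eqref{eq:top} twice puts a sum over examples inside a hinge, which is why \citet{zhu} pass to a min-max problem. We avoid this by storing a copy $z_i$ of each positive score in place of a threshold, and tying it to $a_i$ by an exact penalty. For $z\in[0,1]^{n_+}$ and $\pi\in\R$, let
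\begin{align}\label{eq:tp}
\Psi(a,b,z,\pi)=\pi+\frac1{k_-}\sum_j\big(G^{\mathrm{tp}}(z,b_j)-\pi\big)_++\frac{|\ell'(-1)|}{k_+}\sum_i(z_i-a_i)_+ .
\end{align}
\begin{thm}\label{thm:tp}
The function~\eqref{eq:tp} is an exact convex formulation of $F^{\mathrm{tp}}$ of width $1$ and size $n_++1$. Conversely, the lower bounds of Theorems~\ref{thm:exact}, \ref{thm:approx}, \ref{thm:query} and~\ref{thm:indexed} hold for $F^{\mathrm{tp}}$ with $n_+$ replaced by $k_+$. In particular, if $k_+<\min(k_-,n_--k_-)$, then the smallest exact formulation of width $1$ has size between $\alpha n_+$ and $n_++1$.
\end{thm}
{\bf Remark:} Each term of~\eqref{eq:tp} reads a single example. An unbiased subgradient costs one positive, one negative and $O(n_+)$ arithmetic operations, so TPAUC can be trained by projected stochastic subgradient descent without dual variables. If the terms may depend on $j$, we can exchange the roles of the two classes and obtain size $n_-+1$. The case $\alpha=1$ then gives the upper bound that matches Theorem~\ref{thm:indexed}.

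\section{Conclusions}
In this paper, we have shown that the table of thresholds in the DRO formulation of OPAUC is forced by convexity. It can be divided by the number of positives that a term reads, and no further. We have also found the optimal error of much smaller formulations, and removed the dual variables from the formulation of TPAUC. We have not determined the error for sizes between $n_+/(32B)$ and $n_+/B$, or the exact size for TPAUC. Our bounds do not cover terms that couple several negative examples.

\begin{thebibliography}{99}\small
\bibitem[DeVore et al.(1989)]{dhm} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63, 1989.
\bibitem[Frongillo and Kash(2021)]{fk} R.~Frongillo and I.~Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 2021.
\bibitem[Gouveia et al.(2013)]{gpt} J.~Gouveia, P.~Parrilo and R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38, 2013.
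\bibitem[Hu et al.(2023)]{hu} Q.~Hu, D.~Zhu and T.~Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. \emph{NeurIPS}, 2023.
\bibitem[Kar et al.(2014)]{kar} P.~Kar, H.~Narasimhan and P.~Jain. Online and stochastic gradient methods for non-decomposable loss functions. \emph{NeurIPS}, 2014.
\bibitem[Narasimhan and Agarwal(2017)]{na} H.~Narasimhan and S.~Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. \emph{Neural Comput.}, 29, 2017.
\bibitem[Ogryczak and Tamir(2003)]{ot} W.~Ogryczak and A.~Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Inform. Process. Lett.}, 85, 2003.
\bibitem[Pietsch(1974)]{pietsch} A.~Pietsch. $s$-Numbers of operators in Banach spaces. \emph{Studia Math.}, 51, 1974.
\bibitem[Ramaswamy and Agarwal(2016)]{ra} H.~Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR}, 17, 2016.
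\bibitem[Ramos(1996)]{ramos} E.~Ramos. Equipartition of mass distributions by hyperplanes. \emph{Discrete Comput. Geom.}, 15, 1996.
\bibitem[Rockafellar(1970)]{rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Rockafellar and Uryasev(2000)]{ru} R.~T.~Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2, 2000.
\bibitem[Shao et al.(2022)]{shao} H.~Shao, Q.~Xu, Z.~Yang, S.~Bao and Q.~Huang. Asymptotically unbiased instance-wise regularized partial AUC optimization: theory and algorithm. \emph{NeurIPS}, 2022.
\bibitem[Szarek(1976)]{szarek} S.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58, 1976.
\bibitem[Wang and Yang(2025)]{wang} B.~Wang and T.~Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. \emph{ICML}, 2025.
\bibitem[Yannakakis(1991)]{yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.
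\bibitem[Ying et al.(2016)]{ying} Y.~Ying, L.~Wen and S.~Lyu. Stochastic online AUC maximization. \emph{NeurIPS}, 2016.
\bibitem[Zhou et al.(2025)]{zhou} L.~Zhou, B.~Wang, M.~T.~Thai and T.~Yang. Stochastic primal-dual double block-coordinate for two-way partial AUC maximization. \emph{TMLR}, 2025. arXiv:2505.21944.
\bibitem[Zhu et al.(2022)]{zhu} D.~Zhu, G.~Li, B.~Wang, X.~Wu and T.~Yang. When AUC meets DRO: optimizing partial AUC for deep learning with non-convex convergence guarantee. \emph{ICML}, 2022. arXiv:2203.00176.
\end{thebibliography}

\appendix
\section{Proofs}
We write $n=n_+$, $N=n_-$, $k=k_-$ and $\Delta=a-a^\circ$. We begin with four standard lemmas.

\begin{lemma}\label{lem:split}
Let $f_1,\ldots,f_r$ be proper convex functions on a Euclidean space whose domains have a common relative interior point. If $A$ is affine and $A\leq\sum_if_i$, then there are affine functions $A_i\leq f_i$ with $\sum_iA_i=A$.
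\end{lemma}
\begin{proof}
Write $A=\langle v,\cdot\rangle-c$, so that $(\sum_if_i)^*(v)\leq c$. Under our hypothesis, Theorem~16.4 of \citet{rock} gives $v_i$ with $\sum_iv_i=v$ and $\sum_if_i^*(v_i)=(\sum_if_i)^*(v)$. Take $A_i=\langle v_i,\cdot\rangle-f_i^*(v_i)$, and lower one of them by a constant.
\end{proof}

\begin{lemma}\label{lem:width}
Let $W\subset\R^d$ be an affine subspace of dimension at most $M$, and let $\epsilon>0$. There is $x\in\{\pm1\}^d$ with $\|\epsilon x-v\|_1\geq\epsilon(d-M)$ for all $v\in W$.
\end{lemma}
\begin{proof}
Let $y$ be a vertex of the polytope of vectors in $[-1,1]^d$ orthogonal to the directions of $W$. At least $d-M$ of its entries are $\pm1$. The function $\langle y,\cdot\rangle$ is constant on $W$, and after replacing $y$ by $-y$ if necessary, this constant is non-positive. Let $x$ be a sign vector of $y$. Then $\|\epsilon x-v\|_1\geq\langle y,\epsilon x-v\rangle\geq\epsilon\|y\|_1$.
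\end{proof}

\begin{lemma}\label{lem:select}
Let $\Psi$ be finite and convex on $[0,1]^{n+N}\times\Omega$. Let $K\subset(0,1)^{n+N}$ be compact, and let $\Phi$ be continuous with $\inf_s\Psi(u,s)<\Phi(u)$ on $K$. Then there is a continuous $\sigma:K\to\Omega$ with $\Psi(u,\sigma(u))<\Phi(u)$ on $K$.
\end{lemma}
\begin{proof}
Each $\Psi(\cdot,s)$ is continuous on the open cube, so the sets $\{u\in K:\Psi(u,s)<\Phi(u)\}$ form an open cover of $K$. Take a finite subcover, and average the corresponding points $s$ with a subordinate partition of unity. Convexity in $s$ gives the inequality.
\end{proof}

\begin{lemma}\label{lem:bu}
Let $f:[-1,1]^n\times[-1,1]^p\to\R^M$ be continuous, with $n,p>2M$. There are $x$ and $y$, each with at most $2M$ entries outside $\{\pm1\}$, such that the four values $f(\pm x,\pm y)$ are equal.
\end{lemma}
\begin{proof}
We may assume $M\geq1$. The $d$-skeleton of a cube is $(d-1)$-connected. Extending over one hemisphere at a time therefore gives an odd continuous map from $S^d$ into it. Composing $f$ with two such maps, we obtain a map on $S^{2M}\times S^M$. Its three nontrivial Fourier components under the two sign changes form a section of the bundle $(\xi_1\oplus\xi_2\oplus(\xi_1\otimes\xi_2))^{\oplus M}$ over $\R P^{2M}\times\R P^M$, where $\xi_1,\xi_2$ are the tautological line bundles. The top Stiefel--Whitney class of this bundle is
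\[
u^Mv^M(u+v)^M=u^{2M}v^M\neq0\quad\text{in }\mathbb F_2[u,v]/(u^{2M+1},v^{M+1}).
\]
Hence the section has a zero, and there the four values agree.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
Let $U_T(a,s)=\psi_T(a_T,t,s)$ and $V_T(a,s)=\psi_T(a_T,t',s)$. We regard them as functions on $\R^n\times\R^m$ that equal $+\infty$ unless $a_T\in[0,1]^T$ and $s\in\Omega$. Their domains have a common relative interior point. An affine minorant of $U_T$ or $V_T$ cannot involve $a_i$ for $i\notin T$.

Put $U=\sum_TU_T$ and $V=\sum_TV_T$; both have domain $[0,1]^n\times\Omega$. Let $A$ and $A'$ be the tangent affine functions at $a^\circ$ of the convex functions $G(\cdot,t)-\delta$ and $G(\cdot,t')-\delta$. For $j=0,k,N$, the function $\Psi$ equals $U$, $(1-\beta)U+\beta V$, $V$, and the function $F$ equals $G(\cdot,t)$, $G(\cdot,t')$, $G(\cdot,t')$, respectively. With $q=L\|\Delta\|^2/(2n)$, convexity and smoothness of $\ell$ give
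\begin{align}\label{eq:slack}
0\leq U-A\leq\X_0+q,\quad 0\leq(1-\beta)U+\beta V-A'\leq\X_k+q,\quad 0\leq V-A'\leq\X_N+q.
\end{align}
Apply Lemma~\ref{lem:split} to each of the three left inequalities. We obtain affine functions $P_T,\tilde P_T\leq U_T$ and $Q_T,\tilde Q_T\leq V_T$ with
\[
\sum_TP_T=A,\qquad\sum_T\big((1-\beta)\tilde P_T+\beta\tilde Q_T\big)=A',\qquad\sum_TQ_T=A'.
\]
Define $\Lambda_T=(1-\beta)(P_T-\tilde P_T)$ and $\Lambda_T'=\beta(Q_T-\tilde Q_T)$. Then $\sum_T(\Lambda_T+\Lambda'_T)=(1-\beta)(A-A')$. The derivative of this function in $a_i$ is
\[
\frac{1-\beta}{n}\big(\ell'(\tfrac12-t)-\ell'(\tfrac12-t')\big)\geq\frac{\kappa(t'-t)}{n},
\]
which proves~\eqref{eq:cover}.

Next, $|P_T-\tilde P_T|\leq(U_T-P_T)+(U_T-\tilde P_T)$. By~\eqref{eq:slack}, $\sum_T(U_T-P_T)\leq\X_0+q$. Since $V_T-\tilde Q_T\geq0$, we also have $(1-\beta)\sum_T(U_T-\tilde P_T)\leq\X_k+q$. This proves the first inequality in~\eqref{eq:tight}. The second follows in the same way from $|Q_T-\tilde Q_T|\leq(V_T-Q_T)+(V_T-\tilde Q_T)$. \qed

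\subsection{Proof of Theorem~\ref{thm:exact}}
By~\eqref{eq:top}, minimizing the $r$-th part of~\eqref{eq:group} over $s_r$ gives the mean of $\frac1n\sum_{i\in T_r}\ell(a_i-b_j)$ over the $k$ largest $b_j$. These means add up to $F$, which proves sufficiency. For necessity, consider an exact formulation, so $\delta=0$. Fix levels $0\leq t_0<\cdots<t_n\leq1$.

{\bf Step 1: one point $s$ serves many negative vectors.} Describe a vector $b$ with entries among the levels by its counts $c=(c_0,\ldots,c_n)$. Let $C_l$ be the set of counts with at most $k$ negatives above $t_l$ and at most $N-k$ below $t_l$. On $C_l$ we have
\[
F=G(a,t_l)+\frac1k\sum_{r>l}c_r\big(G(a,t_r)-G(a,t_l)\big).
\]
Hence on $C_l$ the excess is a non-negative affine function of $(c_r)_{r\neq l}$.

Let $c^*$ have $c^*_r=1$ for all $r\neq l$. For each $a\neq a^\circ$, choose $s_l(a)\in\Omega$ whose excess at $c^*$ is at most $\|\Delta\|^2$. Since $n+1\leq\min(k,N-k)$, changing any one $c^*_r$ to $0$ or to $2$, and adjusting $c^*_l$, stays within $C_l$. By non-negativity, each slope of the affine function is at most $\|\Delta\|^2$ in absolute value. Thus $s_l(a)$ has excess $O(\|\Delta\|^2)$ at every $c\in C_l$.

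{\bf Step 2: each level accounts for at most $mB$ positives.} Let $\mathcal V_l$ be the linear space of affine functions $\Lambda$ on $\R^n\times\R^m$ such that $\Lambda(a,s_l(a))=O(\|\Delta\|^2)$ as $a\to a^\circ$. An element of $\mathcal V_l$ that does not involve $s$ is an affine function of $a$ that is $O(\|\Delta\|^2)$, so it is zero. Hence $\Lambda\mapsto\nabla_s\Lambda$ is injective on $\mathcal V_l$, and $\dim\mathcal V_l\leq m$.

Call an element of $\mathcal V_l$ sparse if it involves at most $B$ entries of $a$. Let $I_l\subset[n]$ be the set of entries involved in some sparse element. The span of the sparse elements has a basis of at most $m$ sparse elements, so $|I_l|\leq mB$.

{\bf Step 3: any two levels account for all positives.} Apply Lemma~\ref{lem:key} to $t_l<t_r$. The vectors $b$ that define $\X_0$ and $\X_k$ lie in $C_l$, and those that define $\X_k$ and $\X_N$ lie in $C_r$. By Step~1 and~\eqref{eq:tight}, each $\Lambda_T$ is a sparse element of $\mathcal V_l$, and each $\Lambda'_T$ is a sparse element of $\mathcal V_r$. By~\eqref{eq:cover}, $I_l\cup I_r=[n]$.

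The $n+1$ sets $[n]\setminus I_l$ are therefore pairwise disjoint, and one of them is empty. For that level, $n=|I_l|\leq mB$. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}
The standard identity $\lambda\log\E e^{Z/\lambda}=\min_s\{s+\lambda\E e^{(Z-s)/\lambda}-\lambda\}$, applied to each positive, gives an exact convex formulation of size $n$ and width $1$.

For the lower bound, fix $a\in(0,1)^n$ with distinct entries, and let $K_i(t)=\exp((1-a_i+t)^2/\lambda)$. The derivatives $K_i'$ are analytic and grow at different rates as $t\to\infty$, so they are linearly independent on $(0,1)$. Choose $t_1,\ldots,t_n\in(0,1)$ so that the matrix $J=(K_i'(t_l))_{i,l}$ is invertible.

Select $n$ disjoint pairs of negatives, and give all other negatives the score $1/2$. For small $y\in\R^n$, let $b(y)$ give both members of pair $l$ the score $t_l+y_l$. Let $\tilde b(y)$ give them the scores $t_l+y_l$ and $t_l-y_l$. Put $Z_i(b)=\frac1N\sum_jK_i(b_j)$. Then
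\[
Z(\tilde b(y))=\frac{Z(b(y))+Z(b(-y))}2,\qquad Z(b(y))-Z(b(-y))=\frac4NJy+O(\|y\|^2).
\]
The last difference is nonzero on a sufficiently small sphere $\|y\|=r$. By strict concavity of the logarithm and compactness, there is $\gamma>0$ such that, on this sphere,
\[
F_\lambda(a,\tilde b(y))\geq\tfrac12\big(F_\lambda(a,b(y))+F_\lambda(a,b(-y))\big)+\gamma .
\]
Suppose that an exact formulation has size $m\leq n-1$. Lemma~\ref{lem:select} gives a continuous $s(y)$ with $\Psi(a,b(y),s(y))<F_\lambda(a,b(y))+\gamma$. The Borsuk--Ulam theorem gives a point of the sphere with $s(y)=s(-y)=:s$. Now $\Psi(a,\tilde b(y),s)$ is the average of the two values $\Psi(a,b(\pm y),s)$, so it is less than $F_\lambda(a,\tilde b(y))$. This contradicts exactness. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}
{\bf Upper bound.} The first term of~\eqref{eq:two} is a finite sum of convex terms that each read at most $B$ positives. It equals $\mathrm{Var}(a)+B(z-\bar a)^2$. Let $H(z)=\Top_k((1-z+b_j)^2)_j$. Then $F=\mathrm{Var}(a)+H(\bar a)$, and by~\eqref{eq:top},
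\[
\min_\pi\Psi=\mathrm{Var}(a)+B(z-\bar a)^2+H(z)+2/B .
\]
Taking $z=\bar a$ gives $\inf\Psi\leq F+2/B$. Since $0\leq1-\bar a+b_j\leq2$, we have $H(z)\geq H(\bar a)-4|z-\bar a|$. Together with $Bu^2-4u\geq-4/B$, this gives $\inf\Psi\geq F-2/B$.

{\bf Lower bound.} Apply Lemma~\ref{lem:key} with $t=0$ and $t'=1$. Let $j_0=\lfloor k/2\rfloor$ and $j_1=k+\lfloor(N-k)/2\rfloor$. Since $k\geq2$, the excess $\X_{j_0}$ is a convex combination of $\X_0$ and $\X_k$ with both weights at least $1/3$. Hence $\X_0+\X_k\leq3\X_{j_0}$, and likewise $\X_k+\X_N\leq3\X_{j_1}$.

List all the functions $\Lambda_T(a,s^0)$ and $\Lambda'_T(a,s^1)$ as $\langle\rho_\tau,\Delta\rangle+g_\tau(s^0,s^1)$. Each $g_\tau$ is affine, and each $\rho_\tau$ has at most $B$ nonzero entries. For all $a$ and all $s^0,s^1\in\Omega$, Lemma~\ref{lem:key} gives
\begin{gather}
\omega_i:=\sum_\tau|\rho_{\tau,i}|\geq\frac\kappa n\qquad\text{for every } i\in[n],\label{eq:weight}\\
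\sum_\tau\big|\langle\rho_\tau,\Delta\rangle+g_\tau(s^0,s^1)\big|\leq3\X_{j_0}(a,s^0)+3\X_{j_1}(a,s^1)+\frac{2L\|\Delta\|^2}{n}.\label{eq:main}
\end{gather}

We next isolate many coordinates. Form a random set $R\subset[n]$ by including each index independently with probability $1/(4B)$. Say that $\tau$ isolates $i$ if the support of $\rho_\tau$ meets $R$ exactly in $\{i\}$. Call $i\in R$ good if the indices $\tau$ that isolate it contribute at least half of $\omega_i$. Given $i\in R$, the expected contribution of the other indices is at most $\omega_i/4$. By Markov's inequality, $i$ is then good with probability at least $1/2$. We can thus fix $R$ whose set $I$ of good indices has size $d\geq n/(8B)$.

Let $\Delta$ be supported on $I$. For each $i\in I$, add up the functions that isolate $i$, each multiplied by the sign of $\rho_{\tau,i}$. The sum has the form $\tilde\omega_i(\Delta_i-v_i(s^0,s^1))$, where $\tilde\omega_i\geq\kappa/(2n)$ and $v_i$ is affine. Each $\tau$ is used at most once, so the left side of~\eqref{eq:main} is at least
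\[
\frac{\kappa}{2n}\sum_{i\in I}|\Delta_i-v_i(s^0,s^1)|.
\]
The image of $v$ is an affine subspace of $\R^I$ of dimension at most $2m\leq d/2$. Set $\epsilon=\kappa/(16L)\leq1/16$, and take $\Delta=\epsilon x$ on $I$, with $x$ from Lemma~\ref{lem:width}. Taking the infimum over $s^0$ and $s^1$ on the right side of~\eqref{eq:main}, we obtain
\[
\frac{\kappa\epsilon d}{4n}\leq12\delta+\frac{2L\epsilon^2d}{n}=12\delta+\frac{\kappa\epsilon d}{8n}.
\]
Hence $\delta\geq\kappa\epsilon d/(96n)\geq\kappa^2/(12288\,LB)$. \qed

\subsection{Proof of Theorem~\ref{thm:query}}
Inequalities~\eqref{eq:weight} and~\eqref{eq:main} hold for every size $m$. Let $\epsilon=\kappa/(8L\sqrt{2B})$ and $a=a^\circ+\epsilon x$, with $x$ uniform in $\{\pm1\}^n$. Run the algorithm on the two vectors $b$ that define $\X_{j_0}$ and $\X_{j_1}$, and let $s^0$ and $s^1$ be its outputs. Each excess has expectation at most $\eta+2\delta$. So the right side of~\eqref{eq:main} has expectation at most $6\eta+12\delta+2L\epsilon^2$.

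Condition on the random seeds and on all entries read in the two runs. This fixes $s^0$ and $s^1$. The set $I$ of unread indices has at least $n/2$ elements, and their signs remain independent and uniform. For a symmetric random variable $Z$ and a constant $c$ we have $\E|Z+c|\geq\E|Z|$. Khintchine's inequality $\E|\sum_iu_ix_i|\geq\|u\|_2/\sqrt2$~\citep{szarek} and the sparsity of $\rho_\tau$ therefore give
\[
\E\big|\langle\rho_\tau,\Delta\rangle+g_\tau(s^0,s^1)\big|\geq\frac{\epsilon}{\sqrt2}\Big(\sum_{i\in I}\rho_{\tau,i}^2\Big)^{1/2}\geq\frac{\epsilon}{\sqrt{2B}}\sum_{i\in I}|\rho_{\tau,i}|.
\]
By~\eqref{eq:weight}, the sum over $\tau$ is at least $\epsilon\kappa/(2\sqrt{2B})$. Consequently,
\[
12(\delta+\eta)\geq\frac{\epsilon\kappa}{2\sqrt{2B}}-2L\epsilon^2=\frac{\kappa^2}{64LB}.
\]
Dividing by $12$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:indexed}}
Let $\delta>0$ be any upper bound on the error, and put $\gamma=\delta+m/k$. The constants in $O(\cdot)$ depend only on $\beta$ and $\ell$. Let $p=\lfloor\min(k,N-k)/3\rfloor$ and $\theta=p/k$. If $c$ is small enough, then $n>8m$, $p>4m$, and $\theta$ is at least a positive constant depending on $\beta$. Put
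\[
\epsilon=\frac{\theta\mu}{8L},\qquad G_1(a)=G(a,\tfrac34),\qquad D(a)=G(a,\tfrac34)-G(a,\tfrac14).
\]

{\bf Step 1: the negative scores.} Fix $k-3p$ negatives at $3/4$ and $N-k-3p$ negatives at $1/4$. Split the other $6p$ into three groups of $p$ pairs. Given $y\in[-1,1]^p$, a group can be in one of four states, in which its $l$-th pair has the scores $(\frac12,\frac12)+\frac14u$, where
\[
+:\ u=(y_l,-y_l),\qquad -:\ u=(-y_l,y_l),\qquad \up:\ u=(|y_l|,|y_l|),\qquad \dn:\ u=(-|y_l|,-|y_l|).
\]
Superscripts on $b$, $\Psi$ and $F$ list the states of the three groups. Because $\Psi$ is additive over negatives, the contributions of a group in states $+$ and $-$ have the same sum as its contributions in states $\up$ and $\dn$.

To a triple of states, assign the count $j$ obtained by adding to $k-3p$ the amount $2p$ for each $\up$ and $p$ for each $\pm$. If $y$ is a sign vector, $j$ is the number of negatives at $3/4$. Changing one negative score changes $F$ by $O(1/k)$. So whenever $y$ has at most $4m$ entries outside $\{\pm1\}$,
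\begin{align}\label{eq:count}
F=G_1(a)-\frac{(k-j)_+}{k}D(a)+O(m/k).
\end{align}

{\bf Step 2: common near-minimizers.} By Lemma~\ref{lem:select}, there is a continuous $\sigma$ on $[\frac14,\frac34]^{n+N}$ with $\Psi(a,b,\sigma(a,b))\leq F(a,b)+2\delta$. Apply Lemma~\ref{lem:bu}, with $M=2m$, to
\[
f(x,y)=\Big(\sigma\big(a^\circ+\epsilon x,\,b^{+\dn+}(y)\big),\ \sigma\big(a^\circ+\epsilon x,\,b^{\up++}(y)\big)\Big).
\]
Fix the resulting $x$ and $y$, and let $(s^0,s^1)$ be the common value. Replacing $y$ by $-y$ exchanges the states $+$ and $-$. Hence, at both points $a^\circ\pm\epsilon x$, we have $\Psi-F\leq2\delta$ for $s^0$ in the states $(+,\dn,+)$ and $(-,\dn,-)$, and for $s^1$ in the states $(\up,+,+)$ and $(\up,-,-)$.

Let $a^\pm=a^\circ\pm\epsilon|x|$, with entrywise absolute values. The function $\Psi-F$ is additive over positives, so its values at $a^\pm$ have the same sum as its values at $a^\circ\pm\epsilon x$. Since $\Psi-F\geq-\delta$ everywhere, the preceding bounds hold at $a^\pm$ with $5\delta$ in place of $2\delta$.

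{\bf Step 3: cut and paste.} By Step~1,
\begin{align*}
\Psi^{+\dn+}+\Psi^{-\dn-}&=\Psi^{\up\dn+}+\Psi^{\dn\dn-}=\Psi^{\up\dn-}+\Psi^{\dn\dn+}=\Psi^{\up\dn\dn}+\Psi^{\dn\dn\up},\\
\Psi^{\up++}+\Psi^{\up--}&=\Psi^{\up\dn+}+\Psi^{\up\up-}=\Psi^{\up\dn-}+\Psi^{\up\up+}=\Psi^{\up\dn\up}+\Psi^{\up\up\dn}.
\end{align*}
In the first line all counts are at most $k$, and the two counts in each sum add up to $2(k-p)$. In the second line all counts are at least $k$. By~\eqref{eq:count}, $F$ satisfies the same identities up to $O(m/k)$. Use $\Psi-F\geq-\delta$ again. For $a\in\{a^+,a^-\}$, every state in the first line has $\Psi=F+O(\gamma)$ at $s^0$, and every state in the second line has $\Psi=F+O(\gamma)$ at $s^1$.

Put $U=\Psi^{\up\dn\dn}$ and $V=\Psi^{\up\dn\up}$, so that $U+V=\Psi^{\up\dn+}+\Psi^{\up\dn-}$. Both states on the right have count $k$. Thus $U+V\geq2G_1-O(\gamma)$ everywhere, and $U+V=2G_1+O(\gamma)$ at the four points $(a^\pm,s^0)$ and $(a^\pm,s^1)$. For $a\in\{a^+,a^-\}$ we conclude that, up to $O(\gamma)$,
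\[
U(a,s^0)=G_1(a)-\theta D(a),\qquad V(a,s^0)=G_1(a)+\theta D(a),\qquad U(a,s^1)=V(a,s^1)=G_1(a).
\]

{\bf Step 4: convexity along the two diagonals.} The point $(a^\circ,\frac12(s^0+s^1))$ is the midpoint of $(a^-,s^0)$ and $(a^+,s^1)$. It is also the midpoint of $(a^+,s^0)$ and $(a^-,s^1)$. Use the first diagonal to bound $U$ and the second to bound $V$. This gives
\[
2G_1(a^\circ)\leq G_1(a^+)+G_1(a^-)-\frac\theta2\big(D(a^-)-D(a^+)\big)+O(\gamma).
\]
By smoothness, $G_1(a^+)+G_1(a^-)-2G_1(a^\circ)\leq L\epsilon^2$. By strong convexity, $\partial D/\partial a_i\leq-\mu/(2n)$. Since $\|x\|_1\geq n-4m\geq n/2$, it follows that $D(a^-)-D(a^+)\geq\mu\epsilon/2$. Therefore
\[
\frac{\theta^2\mu^2}{64L}=\frac{\theta\mu\epsilon}{4}-L\epsilon^2\leq O(\delta+m/k).
\]
Since $m/k\leq c/\beta$, this gives $\delta\geq c$ when $c$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:tp}}
The function $G^{\mathrm{tp}}$ is a maximum of averages of convex functions, so every term of~\eqref{eq:tp} is convex. Let $P$ be the last sum in~\eqref{eq:tp}, including its coefficient. By~\eqref{eq:top}, $\min_\pi\Psi=F^{\mathrm{tp}}(z,b)+P$. On $[-1,1]$ the loss is non-increasing and $|\ell'(-1)|$-Lipschitz, so
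\[
\ell(a_i-t)\leq\ell(z_i-t)+|\ell'(-1)|\,(z_i-a_i)_+ .
\]
Hence $G^{\mathrm{tp}}(a,t)\leq G^{\mathrm{tp}}(z,t)+P$ for all $t\in[0,1]$, and $F^{\mathrm{tp}}(a,b)\leq F^{\mathrm{tp}}(z,b)+P$. Equality holds at $z=a$, so the formulation is exact.

For the lower bounds, fix $n_+-k_+$ of the positive scores at $1$. Then $F^{\mathrm{tp}}$ becomes the OPAUC surrogate $F$ of the other $k_+$ positives. Fixing scores preserves convexity and does not increase the size, the width or the error. All the stated lower bounds therefore apply with $k_+$ in place of $n_+$. \qed

\end{document}
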